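# Single-letter error exponents of quantum channels with activated non-signalling assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girardi et al. [arXiv:2503.21479] proved that the zero-rate error exponent of classical communication over a quantum channel, with activated non-signalling assistance, is the regularised umlaut information $U^\infty$. For every finite-dimensional channel, we remove both the regularisation and the restriction to zero rate. At every positive rate other than the non-signalling zero-error capacity, the exponent is the value of a convex programme over plurisubharmonic functions that involves one copy of the channel. The same programme determines that capacity. At zero rate we obtain a simpler formula, in terms of complex interpolation norms of left inverses of the Stinespring isometry. It shows that $U^\infty$ is additive, although the umlaut information itself is not. Together with the recent strong converse for channel discrimination, it also shows that $U^\infty$ is the exponent for every subexponential number $M\ge2$ of messages, and that quantum feedback cannot increase this value. Our formulas optimise over functions on spaces of fixed finite dimension; we do not claim an efficient algorithm.

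## I. Introduction

### A. Motivation

In activated non-signalling coding, the sender and receiver share non-signalling correlations and may borrow a noiseless classical channel, which they must pay back. Let $E^{\rm NS,a}(r,\mathcal N)$ be the error exponent of a quantum channel $\mathcal N$ at rate $r$ in this setting. The main theorem of Girardi, Oufkir, Regula, Tomamichel, Berta and Lami [1] is

$$
E^{\rm NS,a}(0^+,\mathcal N)=U^\infty(\mathcal N):=\lim_{n\to\infty}\tfrac1nU(\mathcal N^{\otimes n}),\qquad U(\mathcal N):=\sup_{\psi_{A'A}}\min_{\sigma_B}D\big(\psi_{A'}\otimes\sigma_B\,\big\|\,\mathcal N(\psi)\big). \tag{1}
$$

They obtain the same value for a constant number $M$ of messages in the limit $M\to\infty$. They also show that the umlaut information $U$ is not additive. This leaves two questions: whether the exponent has a single-letter expression, and what it is at positive rates.

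For classical-quantum channels, Oufkir, Tomamichel and Berta [2] identified the exponent with the sphere-packing bound. For general channels they proved an achievability bound and pointed to entangled inputs as the obstacle to a converse. Cheng and Berta [3] showed that the Petz–Rényi channel information, which enters such bounds, can be strictly superadditive, and gave single-letter bounds on its regularisation. For the non-signalling zero-error capacity $C_0^{\rm NS}$ of Duan and Winter [4], Li and Li [5] found multiplicative upper bounds and noted that no single-letter formula was known. The strong converse for channel discrimination was recently established, with a regularised threshold [6, 7].

### B. Approach

We compare the channel with a replacer channel through a linear map between their environments. This device is used in [6], and goes back to quantum metrology [8]. Using a testing bound of Cheng and Liu [9], we show that every lower bound on the error is certified by a map whose overlap with the channel is a *positive* operator. The weighted Schatten norms of such a map form a plurisubharmonic function on the space of a single channel use.

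Conversely, we show that every function of this kind bounds the error at all large blocklengths. The tool is the extension of homogeneous polynomials with subexponential loss. We borrow it from complex geometry, where submultiplicative norms on polynomials are also known to be asymptotically sup-norms [10].

At zero rate the weights become negligible and complex interpolation suffices. A multiplicative interpolation norm was recently used for a different problem in [11].

### C. Overview of results

Let $\mathcal N$ be any finite-dimensional channel. Theorem 8 states that

$$
E^{\rm NS,a}(r,\mathcal N)=E_{\rm psh}(r,\mathcal N)\qquad\text{for all } r>0 \text{ with } r\ne C_0^{\rm NS}(\mathcal N),
$$

where $E_{\rm psh}$ is the programme of Definition 2. Corollary 9 gives a formula for $C_0^{\rm NS}$ and shows that it is additive.

Theorem 15 states that

$$
U^\infty(\mathcal N)=\sup_{0<\theta<1}\frac2\theta\log\min_{LV=\mathbb 1}\|L\|_{[\theta]} ,
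$$

where $V$ is a Stinespring isometry of $\mathcal N$ and $\|\cdot\|_{[\theta]}$ interpolates between two explicit matrix norms. The same theorem shows that $U^\infty$ is additive. Using [6], it also shows that $U^\infty$ is the exponent whenever $2\le M_n=e^{o(n)}$, even in an adaptive relaxation that covers quantum feedback.

Here *single-letter* means that one copy of the channel appears and no blocklength limit is taken. The optimisation variables are functions, so the programmes are infinite-dimensional.

Section II introduces potentials and certificates, Section III treats positive rates, and Section IV treats zero rate.

## II. Potentials and certificates

### A. Notation and preliminaries

Hilbert spaces are finite-dimensional, logarithms are natural, and identity factors are omitted. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of an operator.

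Fix a minimal Stinespring isometry $V:A\to BE$ of $\mathcal N$, so that $\operatorname{Tr}_BVV^\dagger>0$. For $\mathcal N^{\otimes n}$ we use $V^{\otimes n}$. Let $A'\cong A$, let $\Phi=\sum_i|ii\rangle$, and let $J=\mathcal N(|\Phi\rangle\langle\Phi|)$. For a vector $\psi\in A'A$, we denote by $\|\psi\|_p$ the Schatten $p$-norm of its coefficient matrix. Put

$$
\mathcal S:=\{S\in\mathcal L(A'B):\operatorname{Tr}_{A'}SS^\dagger\le\mathbb 1_B\}.
$$

Rearrange the entries $S_{ab,a'b'}$ into a matrix $\tilde S$ with row index $b$ and column index $(a,a',b')$. Then $\tilde S\tilde S^\dagger=\operatorname{Tr}_{A'}SS^\dagger$, so $\mathcal S$ is an operator-norm unit ball. These balls are closed under tensor products, and $\|S\|^2\le|B|$ on $\mathcal S$.

The replacer channel with output $\sigma$ is $\mathcal R^\sigma$. The regularised channel relative entropy is $D^\infty(\mathcal M\|\mathcal N)=\sup_k\frac1kD(\mathcal M^{\otimes k}\|\mathcal N^{\otimes k})$. An *adaptive test* interleaves $n$ channel uses with arbitrary operations on a finite memory, and then accepts or rejects.

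Besides (1), we quote three results.

**(F1) Meta-converse** [12, 13, 1]. For an integer $M\ge2$, the least error of an activated non-signalling code with $M$ messages is

$$
\epsilon(M,\mathcal N)=\min\big\{1-\operatorname{Tr}J\Lambda:\ \rho\text{ a state on }A',\ 0\le\Lambda\le\rho\otimes\mathbb 1_B,\ \operatorname{Tr}_{A'}\Lambda\le\mathbb 1_B/M\big\}. \tag{2}
$$

Moreover, for every pure input $\psi$ there is a state $\sigma$ with the following property: every $0\le T\le\mathbb 1$ with $\operatorname{Tr}T(\psi_{A'}\otimes\sigma)\le1/M$ satisfies $\operatorname{Tr}(\mathbb 1-T)\mathcal N(\psi)\ge\epsilon(M,\mathcal N)$.

We set $E^{\rm NS,a}(r,\mathcal N):=\liminf_n-\frac1n\log\epsilon(\lceil e^{nr}\rceil,\mathcal N^{\otimes n})$.

**(F2) Testing bound** [9]. For positive semidefinite operators with eigendecompositions $X=\sum_ip_i|e_i\rangle\langle e_i|$ and $Y=\sum_jq_j|f_j\rangle\langle f_j|$,

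$$
\min_{0\le T\le\mathbb 1}\operatorname{Tr}[(\mathbb 1-T)X+TY]\le4\sum_{i,j}\min\{p_i,q_j\}\,|\langle f_j|e_i\rangle|^2 .
$$

The constant is improved to $2$ in [9], but we do not need this.

**(F3) Stein's lemma for channels** [6, Theorem 2.1]. Fix $\eta\in(0,1)$ and consider $n$-use tests that accept $\mathcal M$ with probability at most $\eta$. The least probability of rejecting $\mathcal N$ has exponent $D^\infty(\mathcal M\|\mathcal N)\in[0,\infty]$, for both parallel and adaptive tests.

### B. Definition and basic properties

Write $\mathcal H:=A'BE$. Recall that a function is plurisubharmonic if it is upper semicontinuous and subharmonic on complex lines. For a smooth function, this says that the complex Hessian is positive semidefinite.

**Definition 1 (Potential).** A *potential* is a continuous real function $u_s(y)$ of $s\in[0,2]$ and $y\in\mathcal H\setminus\{0\}$ such that

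- $u_s(\lambda y)=u_s(y)+\log|\lambda|$ for all complex $\lambda\neq0$;
- $(z,y)\mapsto u_{\operatorname{Re}z}(y)$ is plurisubharmonic for $0<\operatorname{Re}z<2$.

We set $u_s(0)=-\infty$, which preserves plurisubharmonicity.

**Definition 2 (Plurisubharmonic exponent).** A pair $(r,\gamma)\in[0,\infty)^2$ is *admissible* if some potential satisfies, for all $\psi\in A'A$, $y\in\mathcal H$ and $S\in\mathcal S$,

$$
\begin{aligned}
&\text{(P1)}\quad u_0(V\psi)\le\log\|\psi\|_\infty, &&\text{(P2)}\quad u_1(V\psi)\ge\log\|\psi\|,\\
&\text{(P3)}\quad u_1(y)\le\log\|y\|+\gamma/2, &&\text{(P4)}\quad u_2(SV\psi)\le u_1(V\psi)+r/2 .
\end{aligned}
$$

Define

$$
E_{\rm psh}(r,\mathcal N):=\inf\{\gamma:(r,\gamma)\text{ is admissible}\},\qquad R_{\rm psh}(\mathcal N):=\inf\{r:E_{\rm psh}(r,\mathcal N)<\infty\}.
$$

Potentials form a convex set and the constraints are affine in $(u,r,\gamma)$. Hence $E_{\rm psh}$ is convex and non-increasing in $r$, and it is continuous on $(R_{\rm psh},\infty)$. The potential $\log\|y\|+\frac{s-1}2\log|A|$ shows that $(\log(|A||B|),0)$ is admissible, so $R_{\rm psh}$ is finite.

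As an illustration, take the identity channel in dimension $d$. A potential is convex in $s$, so (P1) and (P2) give $u_2(\Phi)\ge u_1(\Phi)+\frac12\log d$. Then (P4) with $S=|\Phi\rangle\langle\Phi|/\sqrt d$ forces $r\ge2\log d$, the dense coding rate.

### C. One-shot certificates

Consider a finite-dimensional space $F$, a unit vector $\phi\in BF$, and an operator $W:E\to AF$. We associate with them

$$
L:=\langle\phi|W:\ BE\to A,\qquad Q:=V^\dagger W^\dagger WV .
$$

Since $\langle\phi|$ is a contraction, $(LV)^\dagger LV\le Q$.

**Lemma 3.** For all $S\in\mathcal S$ and $\psi\in A'A$, we have $\|LSV\psi\|_1\le\|WV\psi\|$.

*Proof.* Let $\chi\in A'A$ have $\|\chi\|_\infty\le1$, so that its marginal obeys $\chi_{A'}\le\mathbb 1$. The operators $S$ and $W$ act on disjoint systems, and therefore

$$
\langle\chi|LSV\psi\rangle=\langle S^\dagger(\chi\otimes\phi)|WV\psi\rangle .
$$

Now $\|S^\dagger(\chi\otimes\phi)\|^2=\operatorname{Tr}[SS^\dagger(\chi_{A'}\otimes\phi_B)]\le1$. Apply Cauchy–Schwarz and maximise over $\chi$. ∎

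**Definition 4 (Certificate).** The triple $(F,\phi,W)$ is an *$(a,b)$-certificate* for $\mathcal N$ if $G:=LV$ is Hermitian and

$$
G\ge\mathbb 1,\qquad Q\le aG,\qquad LL^\dagger\le bG .
$$

Certificates are closed under tensor products, with $a$ and $b$ multiplying. Also, $G^2\le Q\le aG$ implies $G\le a\mathbb 1$.

**Proposition 5 (Existence of certificates).** Let $\kappa_M:=100(5+\log M)$. If $\epsilon:=\epsilon(M,\mathcal N)>0$, then $\mathcal N$ has a $(\kappa_MM,\ \kappa_M/\epsilon)$-certificate.

*Proof.* **First step: a fixed input.** Fix a unit vector $\psi\in A'A$. Take $\sigma$ from (F1) and a purification $\phi\in BF$ of it. Every $0\le T\le\mathbb 1$ then obeys

$$
M\operatorname{Tr}T(\psi_{A'}\otimes\sigma)+\epsilon^{-1}\operatorname{Tr}(\mathbb 1-T)\mathcal N(\psi)\ge1 . \tag{3}
$$

Take Schmidt decompositions, with $e_i,f_j\in A'B$ and $p_i,q_j>0$:

$$
V\psi=\sum_i\sqrt{p_i}\,e_i\otimes e_i',\qquad \psi\otimes\phi=\sum_j\sqrt{q_j}\,f_j\otimes f_j' .
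$$

For $W=\sum_{i,j}w_{ji}|f_j'\rangle\langle e_i'|$, put $H:=2\operatorname{Re}(LV)-Q/M-\epsilon LL^\dagger$. Then

$$
\langle\psi|H|\psi\rangle=\sum_{i,j}\Big(2\sqrt{p_iq_j}\operatorname{Re}\big[w_{ji}\langle f_j|e_i\rangle\big]-|w_{ji}|^2\,(p_i/M+\epsilon q_j)\Big).
$$

The maximum over the $w_{ji}$ is

$$
\sum_{i,j}\frac{p_iq_j\,|\langle f_j|e_i\rangle|^2}{p_i/M+\epsilon q_j}\ \ge\ \frac12\sum_{i,j}\min\{p_i/\epsilon,Mq_j\}\,|\langle f_j|e_i\rangle|^2\ \ge\ \frac18 ,
$$

where the last inequality combines (F2) and (3).

**Second step: all inputs at once.** Given finitely many triples and a probability vector $(\lambda_i)$, form $\phi=\bigoplus_i\sqrt{\lambda_i}\phi_i$ and $W=\bigoplus_i\sqrt{\lambda_i}W_i$, with the direct sums taken in $F$. This gives

$$
L=\sum_i\lambda_iL_i,\qquad Q=\sum_i\lambda_iQ_i,\qquad LL^\dagger\le\sum_i\lambda_iL_iL_i^\dagger .
$$

Hence the Hermitian operators dominated by the operator $H$ of some triple form a convex set. By the first step and the minimax theorem, some triple has $H\ge\mathbb 1/9$. With $K:=LV$, this implies

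$$
\operatorname{Re}K\ge\tfrac1{18}\mathbb 1,\qquad Q\le2M\operatorname{Re}K,\qquad LL^\dagger\le2\epsilon^{-1}\operatorname{Re}K . \tag{4}
$$

**Third step: positivity.** By (4) and $K^\dagger K\le Q$, the singular values of $K$ lie in $[1/18,2M]$. Partition this interval into $m\le5+\log M$ intervals whose endpoints have ratio at most $e$. Let $P_j$ be the corresponding spectral projectors of $|K|$. The pinching inequality gives

$$
\operatorname{Re}K\le m\sum_jP_j(\operatorname{Re}K)P_j\le m\sum_j\|KP_j\|\,P_j\le em\,|K| .
$$

The same argument applied to $K^\dagger$ gives $\operatorname{Re}K\le em|K^\dagger|$.

Write $K=U|K|$ with $U$ unitary, so that $U^\dagger|K^\dagger|U=|K|$, and replace $W$ by $18U^\dagger W$. The new triple has $G=18|K|\ge\mathbb 1$. By (4), it satisfies $Q\le36em\,MG$ and $LL^\dagger\le36em\,\epsilon^{-1}G$. Finally, $36em\le\kappa_M$. ∎

## III. Error exponent at positive rates

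### A. Two lemmas on polynomials

We identify a homogeneous polynomial $p$ of degree $n$ on a space $\mathcal X$ with the linear functional on $\operatorname{Sym}^n\mathcal X$ that maps $x^{\otimes n}$ to $p(x)$. The first lemma is a variant of the postselection technique [14].

**Lemma 6.** Let $\mathcal X$ be the space of all matrices of a given size, with at most $d$ rows and at most $d$ columns. For every such $p$ and every $Z\in\operatorname{Sym}^n\mathcal X$,

$$
|p(Z)|\le(n+1)^{d^2}\,\|Z\|\max_{\|X\|\le1}|p(X)| .
$$

*Proof.* Padding with zeros reduces the claim to $d\times d$ matrices. By Schur–Weyl duality, $Z=\bigoplus_\lambda Z_\lambda\otimes\mathbb 1$ and $U^{\otimes n}=\bigoplus_\lambda\pi_\lambda(U)\otimes\mathbb 1$ for unitary $U$. Let $d_\lambda=\dim\pi_\lambda$. Schur orthogonality gives

$$
Z=\int c(U)\,U^{\otimes n}\,dU,\qquad c(U)=\sum_\lambda d_\lambda\operatorname{Tr}[Z_\lambda\pi_\lambda(U)^\dagger].
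$$

The claim follows from $|c(U)|\le\|Z\|\sum_\lambda d_\lambda^2\le(n+1)^{d^2}\|Z\|$. ∎

**Lemma 7 (Splitting).** For every potential $u$ and every $\delta>0$, there is a constant $C$ with the following property. Let $n\geq1$ and $t>0$, and let $p$ be a homogeneous polynomial of degree $n$ on $A'A$ with $|p(\psi)|\le e^{nu_1(V\psi)}$ for all $\psi$. Then there are homogeneous polynomials $p_\pm$ of degree $n$ on $\mathcal H$ such that $p=(p_-+p_+)\circ V$ and

$$
|p_-|\le Ce^{2n\delta}\,t\,e^{nu_0},\qquad |p_+|\le Ce^{2n\delta}\min\{e^{nu_1},\,t^{-1}e^{nu_2}\}. \tag{5}
$$

*Proof.* By continuity and homogeneity, there is $\eta\in(0,\frac12)$ such that $|u_s-u_{s'}|\le\delta$ whenever $|s-s'|\le\eta$. Consider

$$
\Omega:=\{(w,y)\in\mathbb C\times\mathcal H:\ e^{-1}<|w|<e,\ \ u_{1+\log|w|}(y)<0\}.
$$

This is a sublevel set of a plurisubharmonic function on a pseudoconvex domain, so it is pseudoconvex. It contains the closed complex submanifold $\Sigma:=\{(1,V\psi):u_1(V\psi)<0\}$ and the compact set

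$$
\Omega_0:=\{(w,y):\ |\log|w||\le1-\eta,\ \ u_{1+\log|w|}(y)\le-\delta\}.
$$

By Cartan's extension theorem [15, §7.4], every holomorphic function on $\Sigma$ extends holomorphically to $\Omega$. Apply the open mapping theorem to the restriction map between these two Fréchet spaces. It yields a constant $C_0$ such that every holomorphic function bounded by $1$ on $\Sigma$ has an extension bounded by $C_0$ on $\Omega_0$. This constant depends only on $u$, $V$ and $\delta$.

Let $f$ be such an extension of $(1,V\psi)\mapsto p(\psi)$, and put

$$
f_n(w,y):=\frac1{2\pi}\int_0^{2\pi}e^{-in\vartheta}f(w,e^{i\vartheta}y)\,d\vartheta .
$$

The fibres of $\Omega$ over $w$ are balanced domains. Thus $f_n$ is a homogeneous polynomial of degree $n$ in $y$ whose coefficients are holomorphic on the annulus. It still extends $p$, and it is still bounded by $C_0$ on $\Omega_0$.

Expand $f_n(w,y)=\sum_{l\in\mathbb Z}p_l(y)w^l$. Homogeneity and Cauchy's estimate on the circle $|w|=e^x$ give

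$$
|p_l|\le C_0e^{n\delta}e^{-lx}e^{nu_{1+x}}\qquad(|x|\le1-\eta).
$$

Choosing $x=\pm(1-\eta)$ and $x=\pm\eta$, we obtain

$$
|p_l|\le C_0e^{2n\delta}\min\big\{e^{l(1-\eta)}e^{nu_0},\ \ e^{-\eta|l|}e^{nu_1},\ \ e^{-l(1-\eta)}e^{nu_2}\big\}.
$$

Let $p_-$ be the sum of the $p_l$ with $e^{l(1-\eta)}\le t$, and let $p_+$ be the sum of the others. Summing three geometric series proves (5). ∎

### B. Operational interpretation in quantum communication theory

> **Theorem 8 (Activated non-signalling error exponent at positive rates).** Let $\mathcal N$ be a finite-dimensional quantum channel. Then $R_{\rm psh}(\mathcal N)=C_0^{\rm NS}(\mathcal N)$, and for every $r>0$ with $r\ne C_0^{\rm NS}(\mathcal N)$,
> $$
> \lim_{n\to\infty}-\frac1n\log\epsilon\big(\lceil e^{nr}\rceil,\mathcal N^{\otimes n}\big)=E_{\rm psh}(r,\mathcal N). \tag{6}
> $$
> Moreover, for all $n\ge1$ and $M\ge2$,
> $$
> \epsilon(M,\mathcal N^{\otimes n})\le\kappa_M\exp\Big[-nE_{\rm psh}\big(\tfrac1n\log(\kappa_MM),\mathcal N\big)\Big]. \tag{7}
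> $$

*Proof.* **First step: achievability.** We show that an $(e^{nr},e^{n\gamma})$-certificate for $\mathcal N^{\otimes n}$ makes $(r,\gamma)$ admissible for $\mathcal N$. Define

$$
v_s(y):=\frac1n\log\big\|G^{s/2-1}Ly^{\otimes n}\big\|_{2/s},\qquad u_s(y):=\max\big\{v_s(y),\ \log\|y\|-\tfrac12\log(|A||B|)\big\},
$$

where the Schatten norm is taken across $A'^n:A^n$. The function $u$ is finite and continuous for $y\neq0$, including at $s=0$, and it has the required homogeneity.

Let $X(y)$ be the coefficient matrix of $Ly^{\otimes n}$, with $G$ acting from the left. For $s=\operatorname{Re}z\in(0,2)$, Hölder duality gives

$$
e^{nv_s(y)}=\sup_{U,\omega}\big|\operatorname{Tr}\big[G^{z/2-1}X(y)\,U\omega^{1-z/2}\big]\big| ,
$$

where $U$ ranges over unitaries and $\omega$ over positive definite states. Each trace is holomorphic in $(z,y)$. So $u$ is a continuous supremum of plurisubharmonic functions, and hence a potential.

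We check the constraints for $v$ first. Since $LV^{\otimes n}=G$, we have $v_0(V\psi)=\log\|\psi\|_\infty$, which is (P1). Likewise,

$$
v_1(V\psi)=\tfrac1n\log\|G^{1/2}\psi^{\otimes n}\|\ge\log\|\psi\| ,
$$

which is (P2). The bound $\|G^{-1/2}L\|^2\le e^{n\gamma}$ gives (P3). For (P4),

$$
e^{nv_2(SV\psi)}\overset{\rm(i)}{\le}\|WV^{\otimes n}\psi^{\otimes n}\|\overset{\rm(ii)}{\le}e^{nr/2}e^{nv_1(V\psi)},
$$

where (i) is Lemma 3 applied to $S^{\otimes n}$ and (ii) is $Q\le e^{nr}G$.

The second entry of the maximum preserves the constraints, because $\|\psi\|\le\sqrt{|A|}\,\|\psi\|_\infty$ and $\|SV\psi\|\le\sqrt{|B|}\,\|\psi\|$. This proves admissibility. Proposition 5 now gives (7) when the error is positive, and (7) is trivial otherwise.

**Second step: converse.** Let $u$ witness that $(r',\gamma)$ is admissible. Let $r>r'$ and $0<8\delta<r-r'$. Write $M=\lceil e^{nr}\rceil$ and $\epsilon=\epsilon(M,\mathcal N^{\otimes n})$.

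By averaging, (2) has a permutation-invariant optimiser $(\rho,\Lambda)$. Put

$$
\Psi:=\rho^{1/2}\Phi^{\otimes n},\qquad Y:=V^{\otimes n}\Psi,\qquad T:=\rho^{-1/2}\Lambda\rho^{-1/2},
$$

with the inverse taken on the support. Then $\Psi$ is a symmetric unit vector, $0\le T\le\mathbb 1$, and $\|(\mathbb 1-T)Y\|^2\le\epsilon$.

Let $d=|A|^2|B||E|$ and $D_n=(n+1)^{d^2}$. Write $\rho^{1/2}=\sum_jx_jP_j$, where the $x_j$ are the distinct positive eigenvalues. The projectors $P_j$ are linearly independent and permutation invariant, so there are at most $D_n$ of them. Since $\operatorname{Tr}_{A'^n}\Lambda=\sum_jx_j^2\operatorname{Tr}_{A'^n}P_jTP_j$ and $T^2\le T$,

$$
\operatorname{Tr}_{A'^n}\big[(P_jT)(P_jT)^\dagger\big]\le\frac{\mathbb 1}{x_j^2M}. \tag{8}
$$

Let $\nu$ be the maximum of $|p(\Psi)|$ over the compact set of homogeneous polynomials of degree $n$ with $|p(\psi)|\le e^{nu_1(V\psi)}$ for all $\psi$. By (P2), this set contains $\psi\mapsto\langle\Psi|\psi^{\otimes n}\rangle$. Hence $1\le\nu<\infty$.

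Fix a maximiser $p$ and a number $\tau>0$. For each $j$, apply Lemma 7 with $t=\tau/x_j$, and write $C_n=Ce^{2n\delta}$. We get

$$
p(P_j\Psi)=p_-(V^{\otimes n}P_j\Psi)+p_+\big(P_j(\mathbb 1-T)Y\big)+p_+(P_jTY).
$$

All the vectors here are symmetric. We bound each term using Lemma 6 and (5).

1. We have $\|P_j\Psi\|_\infty=x_j$. By (P1), $|p_-(V\psi)|\le C_nt$ whenever $\|\psi\|_\infty\le1$. The first term is therefore at most $D_nC_n\tau$ in modulus.

2. Regard vectors in $\mathcal H$ as column matrices. By (P3), $|p_+(y)|\le C_ne^{n\gamma/2}$ whenever $\|y\|\le1$. The second term is at most $D_nC_ne^{n\gamma/2}\sqrt\epsilon$.

3. For $S\in\mathcal S$, (P4) bounds the polynomial $\psi\mapsto p_+(SV\psi)$ by $C_nt^{-1}e^{nr'/2}e^{nu_1(V\psi)}$. The definition of $\nu$ then gives
$$
|p_+(S^{\otimes n}Y)|\le C_nt^{-1}e^{nr'/2}\,\nu .
$$
Apply Lemma 6 to the polynomial $\tilde S\mapsto p_+(S^{\otimes n}Y)$ and the rearrangement of $P_jT$. By (8), the third term is at most $D_nC_n\tau^{-1}\sqrt{e^{nr'}/M}\;\nu$.

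Summing over $j$ and putting $K_n=D_n^2C_n$, we find

$$
\nu\le K_n\Big(\tau+e^{n\gamma/2}\sqrt\epsilon+\tau^{-1}e^{-n(r-r')/2}\,\nu\Big).
$$

Choose $\tau=1/(3K_n)$. The coefficient of $\nu$ on the right is then $3K_n^2e^{-n(r-r')/2}$. Since $8\delta<r-r'$, it is at most $1/3$ for large $n$. Using $\nu\ge1$, we conclude that

$$
\epsilon\ge\frac{e^{-n\gamma}}{9K_n^2}.
$$

Taking $n\to\infty$, then $\delta\to0$, and optimising over $\gamma$ gives

$$
\limsup_{n\to\infty}-\frac1n\log\epsilon\big(\lceil e^{nr}\rceil,\mathcal N^{\otimes n}\big)\le E_{\rm psh}(r',\mathcal N)\qquad(0\le r'<r). \tag{9}
$$

**Third step: conclusion.** For $M=\lceil e^{nr}\rceil$, we have $\frac1n\log(\kappa_MM)\to r$.

If $r>R_{\rm psh}$, then $E_{\rm psh}$ is finite and continuous near $r$. So (7) and (9) give (6), and the error is positive for all large $n$.

If $0<r<R_{\rm psh}$, then (7) shows that the error is zero for all large $n$. Both sides of (6) are infinite.

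Thus $R_{\rm psh}$ is the activated zero-error capacity. This equals $C_0^{\rm NS}$ by [16] (see also [1] and [5, Eq. (5)]). ∎

### C. Zero-error communication

It is shown in [1] that the zero-rate exponent is infinite exactly when $C_0^{\rm NS}>0$. The proof above extends this dichotomy to positive rates. Below $C_0^{\rm NS}$ the error eventually vanishes, and above it the exponent is finite.

**Corollary 9.** For a finite-dimensional channel, $C_0^{\rm NS}(\mathcal N)$ is the infimum of the $r\geq0$ for which some potential satisfies (P1), (P2) and (P4). Moreover, $C_0^{\rm NS}$ is additive under tensor products.

*Proof.* By compactness, every potential satisfies (P3) for some finite $\gamma$. This gives the formula.

Superadditivity follows by taking products of codes. For the reverse inequality, let $r_i>C_0^{\rm NS}(\mathcal N_i)$ for $i=1,2$. For large $n$, Proposition 5 gives certificates for $\mathcal N_i^{\otimes n}$ with $a_i=e^{nr_i+o(n)}$. Their tensor product is a certificate for $(\mathcal N_1\otimes\mathcal N_2)^{\otimes n}$. The first step of the preceding proof then gives $R_{\rm psh}(\mathcal N_1\otimes\mathcal N_2)\le r_1+r_2$. ∎

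## IV. Error exponent at zero rate

By (1) and Theorem 8, $U^\infty(\mathcal N)=\lim_{r\to0^+}E_{\rm psh}(r,\mathcal N)$. We now derive a more explicit formula.

### A. Definition and basic properties

For an operator $L:BE\to A$ and a state $\rho$ on $A$, put $\rho_E=\operatorname{Tr}_BV\rho V^\dagger$ and $Y_\rho=\operatorname{Tr}_E[\rho_EL^\dagger L]\ge0$. Define

$$
\|L\|_{[0]}:=\max_\rho\operatorname{Tr}\sqrt{Y_\rho},\qquad\|L\|_{[1]}:=\|L\| .
$$

**Lemma 10.** We have

$$
\|L\|_{[0]}=\max_{S\in\mathcal S,\ \|\psi\|=1}|\langle\Phi|LSV\psi\rangle|=\inf\big\{\|WV\|:\ L=\langle\phi|W,\ \|\phi\|=1\big\}.
$$

In particular, $\|\cdot\|_{[0]}$ is a norm.

*Proof.* In coordinates, $\langle\Phi|LSV\psi\rangle=\operatorname{Tr}\tilde SZ$, where

$$
Z_{(a,a',b'),\,b}=\sum_eL_{a,be}\,(V\psi)_{a'b'e}.
$$

Direct multiplication gives $Z^\dagger Z=Y_\rho$ for $\rho=\psi_A$. Maximising over contractions $\tilde S$ and over $\psi$ proves the first equality.

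Since $\|\Phi\|_\infty=1$, Lemma 3 shows that the maximum is at most the infimum. For the reverse inequality, take a state $\sigma=\sum_b\sigma_b|b\rangle\langle b|>0$ and put

$$
\phi=\sum_b\sqrt{\sigma_b}\,|b\rangle_B|b\rangle_F,\qquad W=\sum_b\sigma_b^{-1/2}\,L|b\rangle_B\otimes|b\rangle_F .
$$

Then $L=\langle\phi|W$ and $\|WV\|^2=\max_\rho\operatorname{Tr}\sigma^{-1}Y_\rho$. This trace is convex in $\sigma$ and linear in $\rho$. By the minimax theorem,

$$
\inf_\sigma\max_\rho\operatorname{Tr}\sigma^{-1}Y_\rho=\max_\rho\inf_\sigma\operatorname{Tr}\sigma^{-1}Y_\rho=\max_\rho\big(\operatorname{Tr}\sqrt{Y_\rho}\big)^2 .
$$

The first equality of the lemma shows that $\|\cdot\|_{[0]}$ is a seminorm. It is definite because $V$ is minimal. ∎

**Definition 11 (Interpolated umlaut information).** For $0<\theta<1$, let $\|L\|_{[\theta]}$ be the complex interpolation norm

$$
\|L\|_{[\theta]}:=\inf_{L(\cdot)}\ \max_{j\in\{0,1\}}\ \sup_{t\in\mathbb R}\|L(j+it)\|_{[j]} .
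$$

The infimum is over bounded continuous functions on the strip $0\le\operatorname{Re}z\le1$ that are holomorphic inside and satisfy $L(\theta)=L$. Define

$$
c_\theta(\mathcal N):=\min_{LV=\mathbb 1_A}\|L\|_{[\theta]},\qquad U_{[\theta]}(\mathcal N):=\frac2\theta\log c_\theta(\mathcal N).
$$

Both endpoint norms dominate $\|LV\|$, so $U_{[\theta]}\ge0$.

We use three standard facts [17, Chapter 4]. First, $\|L\|_{[\theta]}\le\|L\|_{[0]}^{1-\theta}\|L\|_{[1]}^\theta$. Second, a bilinear map that is contractive at both endpoints is contractive at $\theta$. Third, in finite dimension, interpolation commutes isometrically with duality.

For example, take a qubit Pauli channel, $V=\sum_k\sqrt{p_k}\,P_k\otimes|k\rangle$ with all $p_k>0$. Averaging over its Pauli symmetries restricts the problem to $L=\sum_kl_kP_k\otimes\langle k|$. For these operators,

$$
\|L\|_{[0]}^2=4\sum_kp_k|l_k|^2,\qquad\|L\|_{[1]}^2=\sum_k|l_k|^2,\qquad LV=\Big(\sum_kl_k\sqrt{p_k}\Big)\mathbb 1 .
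$$

It follows that $c_\theta^{-2}=\sum_kp_k^\theta\,4^{\theta-1}$. So $U_{[\theta]}$ is the Rényi divergence of order $1-\theta$ between the uniform distribution and $p$.

### B. Additivity

**Proposition 12.** For all channels and all $\theta\in(0,1)$,

$$
U_{[\theta]}(\mathcal N_1\otimes\mathcal N_2)=U_{[\theta]}(\mathcal N_1)+U_{[\theta]}(\mathcal N_2).
$$

*Proof.* The infimum in Lemma 10 shows that $\|\cdot\|_{[0]}$ is submultiplicative under tensor products. The maximum in Lemma 10 shows that its dual unit ball is the absolutely convex hull of the functionals $L\mapsto\langle\Phi|LSV\psi\rangle$. These are closed under tensor products, so the dual norm is submultiplicative too. The operator norm and its dual, the trace norm, are both multiplicative.

By interpolation, both $\|\cdot\|_{[\theta]}$ and its dual $\|\cdot\|_{[\theta]}^*$ are submultiplicative. Tensor products of left inverses are left inverses, so $c_\theta$ is submultiplicative. Duality for the quotient map $L\mapsto LV$ gives

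$$
c_\theta=\max\big\{|\operatorname{Tr}X|:\ X\in\mathcal L(A),\ \ \|L\mapsto\operatorname{Tr}XLV\|_{[\theta]}^*\le1\big\}.
$$

Tensor products of feasible operators $X$ are feasible, so $c_\theta$ is also supermultiplicative. ∎

### C. Operational interpretation

**Lemma 13 (Achievability).** For all $n\ge1$, $M\ge2$ and $\theta\in(0,1)$,

$$
\epsilon(M,\mathcal N^{\otimes n})\le\kappa_M\,(\kappa_MM)^{2(1-\theta)/\theta}\,e^{-nU_{[\theta]}(\mathcal N)} .
$$

*Proof.* We may assume that the error $\epsilon$ is positive. Take a certificate for $\mathcal N^{\otimes n}$ with $a=\kappa_MM$ and $b=\kappa_M/\epsilon$. Then $L'=G^{-1}L=\langle\phi|G^{-1}W$ is a left inverse of $V^{\otimes n}$; a similar normalisation appears in [5, Lemma 2]. Since $\mathbb 1\le G\le a\mathbb 1$,

$$
\|L'\|_{[0]}^2\le\|Q\|\le a^2,\qquad\|L'\|_{[1]}^2\le b .
$$

Hence $c_\theta(\mathcal N^{\otimes n})^2\le a^{2(1-\theta)}b^\theta$. Apply Proposition 12 and rearrange. ∎

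**Lemma 14 (Adaptive converse).** Suppose that an adaptive $n$-use test rejects $\mathcal N$ with probability at most $\epsilon$ and accepts every $\mathcal R^\sigma$ with probability at most $\beta$. Then, for all $\theta\in(0,1)$,

$$
1\le e^{n\theta U_{[\theta]}(\mathcal N)/2}\big(\beta^{(1-\theta)/2}+\epsilon^{\theta/2}\big).
$$

*Proof.* Dilate the test so that it starts in a pure state, applies isometries between channel uses, and accepts on a projector $T$.

For $L:BE\to A$, define the linear map $\mathcal T_L(X):=\operatorname{Tr}_E[VXL]$. Let $\omega(L)$ be the final operator on the memory when $\mathcal T_L$ is formally substituted for every channel use. Then

$$
f_0(L):=\operatorname{Tr}T\omega(L),\qquad f_1(L):=\operatorname{Tr}(\mathbb 1-T)\omega(L)
$$

are polynomials in $L$. If $LV=\mathbb 1$, then $\mathcal T_L$ preserves the trace, so $f_0(L)+f_1(L)=1$.

Let $L=\langle\phi|W$ with $\|\phi\|=1$. The isometry $V_\phi:\xi\mapsto\xi\otimes\phi$ dilates $\mathcal R^{\phi_B}$ with environment $AF$, and

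$$
\mathcal T_L(X)=\operatorname{Tr}_{AF}[WVXV_\phi^\dagger].
$$

Let $y$ and $x$ be the final global vectors when the test is run with $V$ and with $V_\phi$, respectively. Then

$$
f_0(L)=\langle x|TW^{\otimes n}|y\rangle,\qquad f_1(L)=\langle x|(\mathbb 1-T)W^{\otimes n}|y\rangle .
$$

The test never acts on the environments, so each factor $W$ can be moved next to the channel use that created its input. This gives

$$
\|W^{\otimes n}y\|\le\|WV\|^n,\qquad\|(W^\dagger)^{\otimes n}x\|\le\|W^\dagger V_\phi\|^n=\|L\|^n .
$$

By assumption, $\|Tx\|^2\le\beta$ and $\|(\mathbb 1-T)y\|^2\le\epsilon$. Cauchy–Schwarz and Lemma 10 now yield

$$
|f_0(L)|\le\min\big\{\sqrt\beta\,\|L\|_{[0]}^n,\ \|L\|_{[1]}^n\big\},\qquad|f_1(L)|\le\min\big\{\|L\|_{[0]}^n,\ \sqrt\epsilon\,\|L\|_{[1]}^n\big\}.
$$

Apply the three-lines theorem to $f_0(L(z))$ and $f_1(L(z))$, for functions $L(z)$ as in Definition 11. We obtain

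$$
|f_0(L)|\le\beta^{(1-\theta)/2}\|L\|_{[\theta]}^n,\qquad|f_1(L)|\le\epsilon^{\theta/2}\|L\|_{[\theta]}^n .
$$

Add these inequalities for an optimal left inverse $L$. ∎

Let $\epsilon_n^{\rm ad}(M,\mathcal N)$ be the infimum of the probability of rejecting $\mathcal N$, over adaptive $n$-use tests that accept every $\mathcal R^\sigma$ with probability at most $1/M$. By (2),

$$
\epsilon_n^{\rm ad}(M,\mathcal N)\le\epsilon(M,\mathcal N^{\otimes n}).
$$

The quantity $\epsilon_n^{\rm ad}$ also bounds from below the error of every code with shared entanglement, noiseless quantum feedback and activation. To see this, run the code on a random message and accept if it decodes correctly. Over a replacer channel, this happens with probability at most $1/M$.

> **Theorem 15 (Single-letter error exponent at zero rate).** For every finite-dimensional quantum channel $\mathcal N$, the following identities hold in $[0,\infty]$:
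> $$
> U^\infty(\mathcal N)=\sup_{0<\theta<1}U_{[\theta]}(\mathcal N)=\lim_{\theta\to0^+}U_{[\theta]}(\mathcal N)=\min_{\sigma_B}D^\infty(\mathcal R^\sigma\|\mathcal N). \tag{10}
> $$
> In particular, $U^\infty(\mathcal N_1\otimes\mathcal N_2)=U^\infty(\mathcal N_1)+U^\infty(\mathcal N_2)$. For every sequence of integers $M_n\ge2$ with $\log M_n=o(n)$,
> $$
> \lim_{n\to\infty}-\frac1n\log\epsilon(M_n,\mathcal N^{\otimes n})=\lim_{n\to\infty}-\frac1n\log\epsilon_n^{\rm ad}(M_n,\mathcal N)=U^\infty(\mathcal N). \tag{11}
> $$

*Proof.* **First step: lower bound.** The map $\sigma\mapsto D^\infty(\mathcal R^\sigma\|\mathcal N)$ is a supremum of lower semicontinuous functions. It therefore attains its minimum $D_*$ at some state $\sigma_*$. We have

$$
\sup_\theta U_{[\theta]}(\mathcal N)\overset{\rm(i)}{\le}E^{\rm NS,a}(0^+,\mathcal N)\overset{\rm(ii)}{=}U^\infty(\mathcal N)\overset{\rm(iii)}{\le}D_* .
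$$

Here (i) follows from Lemma 13 and (ii) is (1). For (iii), choose $\sigma_*^{\otimes n}$ in the definition of $U(\mathcal N^{\otimes n})$.

To prove (10), it remains to show that $D_*\le\ell:=\liminf_{\theta\to0^+}U_{[\theta]}(\mathcal N)$. Suppose instead that $\ell<\gamma<\gamma'<D_*$, and fix $\lambda\in(\gamma/\gamma',1)$.

**Second step: a test against all replacers.** Fix a state $\sigma$. By the direct part of (F3), for all large $k$ there is a parallel $k$-use test that rejects $\mathcal R^\sigma$ with probability greater than $\lambda$ and rejects $\mathcal N$ with probability at most $e^{-k\gamma'}$. Choose $k$ so large that $\lambda\gamma'-\frac1k\log2\ge\gamma$. By continuity, the test rejects $\mathcal R^{\sigma'}$ with probability bounded away from $\lambda$ from above, for all $\sigma'$ in an open neighbourhood $O_\sigma$ of $\sigma$.

Repeat this test on $N$ independent blocks, and reject if at least $\lambda N$ blocks reject. The probability of rejecting $\mathcal N$ is at most

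$$
2^Ne^{-k\gamma'\lambda N}\le e^{-Nk\gamma}.
$$

By Chebyshev's inequality, the probability of accepting $\mathcal R^{\sigma'}$ tends to zero as $N\to\infty$, uniformly on $O_\sigma$.

Choose a finite cover of the state space by such neighbourhoods. There is $\zeta>0$ such that every ball of radius $\zeta$ in the state space lies in a member of the cover. Given $n$ uses, spend $\lceil\sqrt n\rceil$ of them on tomography of the output for a fixed input. Select a member of the cover containing the $\zeta$-ball around the estimate, and run its repeated test on the remaining uses.

Under $\mathcal R^{\sigma'}$, the selected member contains $\sigma'$ with probability tending to one, uniformly in $\sigma'$. The resulting adaptive tests therefore accept every replacer with probability at most some $\beta_n\to0$. Whichever member is selected, they reject $\mathcal N$ with probability at most $e^{-n\gamma+o(n)}$.

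**Third step: upper bound.** Choose $\theta_j\to0$ with $U_{[\theta_j]}(\mathcal N)\to\ell$. Apply Lemma 14 to these tests with $\theta=\theta_j$ and $n=\lceil1/\theta_j\rceil$. As $j\to\infty$, we obtain $1\le e^{(\ell-\gamma)/2}$, a contradiction. This proves (10). Additivity follows from the limit in (10) and Proposition 12.

**Fourth step: subexponential message sets.** If $\log M_n=o(n)$, Lemma 13 and (10) show that both sequences in (11) have limit inferior at least $U^\infty(\mathcal N)$.

Conversely, every test in the definition of $\epsilon_n^{\rm ad}(M_n,\mathcal N)$ accepts $\mathcal R^{\sigma_*}$ with probability at most $1/2$. By (F3), both sequences have limit superior at most $D^\infty(\mathcal R^{\sigma_*}\|\mathcal N)$, which equals $U^\infty(\mathcal N)$ by (10). ∎

## V. Outlook

The non-additivity of $U$ found in [1] does not prevent a single-letter description of the error exponent. It disappears after regularisation, and the minimisation over correlated output states in $U^\infty$ reduces to one over a single state $\sigma_B$. At positive rates, the weight $G$ in a certificate can no longer be neglected, and the parameter $s$ of a potential keeps track of it.

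Several points are not settled here. Theorem 8 does not cover the rate $r=C_0^{\rm NS}$, where the answer depends on how the number of messages is rounded even for a noiseless channel. Its converse gives no explicit prefactor, since the constant in Lemma 7 comes from the open mapping theorem. Our feedback result is exact only for subexponential message sets. Finally, a quantitative regularity theorem for near-optimal potentials could lead to finite-dimensional approximations of $E_{\rm psh}$ with controlled error.

## References

[1] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta and L. Lami, *Quantum umlaut information*, arXiv:2503.21479.

[2] A. Oufkir, M. Tomamichel and M. Berta, *Error exponent of activated non-signaling assisted classical-quantum channel coding*, arXiv:2410.01084.

[3] H.-C. Cheng and M. Berta, *Superadditivity for entanglement-assisted communication*, arXiv:2607.15151.

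[4] R. Duan and A. Winter, *No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lovász number*, IEEE Trans. Inf. Theory 62, 891 (2016).

[5] X. Li and Y. Li, *Multiplicative semidefinite programming upper bounds on quantum no-signalling-assisted zero-error capacity*, arXiv:2610.21071.

[6] M. Gao, Z. Ji and C. Liu, *Quantum channel Stein's lemma with an exponential strong converse*, arXiv:2609.27196.

[7] J. Wang and Y. Yang, *Continuity of regularized channel Rényi divergences*, arXiv:2609.28635; L. Schmitt and D. Sutter, *The regularized channel Rényi divergence is continuous*, arXiv:2609.29885.

[8] A. Fujiwara and H. Imai, *A fibre bundle over manifolds of quantum channels and its application to quantum statistics*, J. Phys. A 41, 255304 (2008).

[9] H.-C. Cheng and P.-C. Liu, *Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics*, arXiv:2606.06246.

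[10] J.-B. Bost, *Germs of analytic varieties in algebraic varieties: canonical metrics and arithmetic algebraization theorems*, in Geometric Aspects of Dwork Theory (de Gruyter, 2004); S. Finski, *Submultiplicative norms and filtrations on section rings*, arXiv:2210.03039.

[11] *Rényi quantum conditional mutual information*, arXiv:2612.34883.

[12] W. Matthews and S. Wehner, *Finite blocklength converse bounds for quantum channels*, IEEE Trans. Inf. Theory 60, 7317 (2014).

[13] X. Wang, K. Fang and M. Tomamichel, *On converse bounds for classical communication over quantum channels*, arXiv:1709.05258.

[14] M. Christandl, R. König and R. Renner, *Postselection technique for quantum channels with applications to quantum cryptography*, Phys. Rev. Lett. 102, 020504 (2009).

[15] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, 1990).

[16] R. Duan and X. Wang, *Activated zero-error classical communication over quantum channels assisted with quantum no-signalling correlations*, arXiv:1510.05437.

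[17] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction* (Springer, 1976).
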